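# Anisotropic coarsening, subdivision and Diophantine approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine on which nested coarse lattices subdivision based grid transfer operators can make a multigrid V-cycle optimal. We consider Toeplitz systems whose symbol has a single zero and is comparable to a convex function of polynomial growth. The V-cycles use Gauss–Seidel smoothing, level dependent masks, bounded coarsening ratios and uniformly sparse Galerkin matrices. In this setting, we prove a necessary and sufficient condition on the lattices for the existence of suitable masks. For the nine-point discretization of diffusion along a direction of slope $\tau\ne0$, the condition is Diophantine. The dilation $\mathrm{diag}(2,m)$ admits an optimal V-cycle exactly for the badly approximable slopes if $m=2$, for a null set of slopes of Hausdorff dimension one if $m=3$, for all slopes if $m=4$, and for none if $m\ge5$. We also treat all integer $2\times2$ dilation matrices, and standard coarsening in every dimension.

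## 1. Introduction

Charina, Donatelli, Romani and Turati [5] use subdivision schemes with dilation
$$
M=\begin{pmatrix}2&0\\0&m\end{pmatrix} \tag{1.1}
$$
and odd $m$ as grid transfer operators for diffusion problems that are anisotropic along a coordinate axis. They compare $m=3$ and $m=5$ experimentally and leave other directions of anisotropy for future work. As is usual in multigrid theory for structured matrices [1], their conditions for optimality concern the masks. We ask about the grids instead.

*Given a dilation matrix and a direction of anisotropy, is there any choice of masks for which the V-cycle is optimal?*

We allow a different mask on every level. We require Galerkin coarse matrices with a bounded number of entries per row, and a fixed number of Gauss–Seidel sweeps. For the nine-point discretization of $-(\tau\partial_1+\partial_2)^2$, $\tau\ne0$, the answer for (1.1) is as follows.

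| $m$ | slopes $\tau\neq0$ for which suitable masks exist |
|---|---|
| $2$ | exactly the badly approximable numbers |
| $3$ | a set of measure zero and Hausdorff dimension one |
| $4$ | all |
| $\ge5$ | none |

Thus, the only value that suits all directions is even. With standard coarsening, such a V-cycle can be optimal for the angles $22.5^\circ$ and $30^\circ$, but not for $45^\circ$. These facts follow from Theorem 3.2, a criterion valid in every dimension for a class of symbols with a single zero.

For aligned anisotropy, uniform convergence of the V-cycle is known with line smoothing [3] and with semi-coarsening [15]. For non-aligned anisotropy, Yu, Xu and Zikatanov [18] prove uniform convergence of a two-level method. The difficulties of the usual coarse grid correction and of local smoothers are analyzed in [17] and [12]. Known remedies include conditional semi-coarsening [7], changes of coordinates [9], and algebraic multilevel iterations [2], which are not V-cycles with pointwise smoothing. These works study particular methods. We know of no earlier characterization of the coarse lattices on which some V-cycle is optimal, and of no earlier link between this question and Diophantine approximation.

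Several of our tools are borrowed. We use subspace correction theory [16] and, as in [11], discard coarse basis functions that cross the boundary. Reduced lattice bases are used in [8] to discretize anisotropic diffusion. Sheared subdivision with dilation factors $2$ and $4$ appears in [13]. The relation between short lattice vectors and badly approximable numbers is Dani's correspondence [6], and our dimension argument follows the potential version [10] of Schmidt's game [14].

Section 2 fixes the class of symbols and the V-cycle. In Section 3, we state the criterion and prove its necessity. In Section 4, we construct subdivision schemes that prove its sufficiency. Section 5 treats rotated anisotropic diffusion, and Section 6 lists open questions.

## 2. Background on Toeplitz systems, subdivision and multigrid

### 2.1. Symbols and lattices

Let $Q=[-\pi,\pi]^d$. For $u\in\ell_2(\mathbb Z^d)$, we write $\hat u(\xi)=\sum_xu(x)e^{-\mathrm ix\cdot\xi}$. Integrals are over $Q$ with normalized measure, so that $\|u\|^2=\int|\hat u|^2$.

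**Definition 2.1.** Let $q\in\mathbb N$ and $C_0\ge1$. An even real trigonometric polynomial $f$ with frequencies in $Z=\mathbb Z^d\cap[-C_0,C_0]^d$ is *admissible* if there is an even convex function $F:\mathbb R^d\to[0,\infty)$ such that

1. $C_0^{-1}F\le f\le C_0F$ on $Q$,
2. $t^2F(\xi)\le F(t\xi)\le t^{2q}F(\xi)$ for $t\ge1$ and $\xi\in\mathbb R^d$,
3. $C_0^{-1}\le F(\xi)\le C_0$ for $|\xi|=1$.

Throughout, $f$ is admissible. We define $A$ by $\widehat{Au}=f\hat u$ and set $\|u\|_A^2=\langle Au,u\rangle$. Let $\Omega\subset\mathbb R^d$ be a bounded convex set containing $N\geq1$ integer points. The system matrix $A_0$ is the compression of $A$ to the sequences supported in $\Omega$. If $\Omega$ is a box, $A_0$ is multilevel Toeplitz. Refining the mesh amounts to enlarging $\Omega$.

A *chain* is a sequence of lattices $\mathbb Z^d=\Lambda_0\supset\Lambda_1\supset\cdots$ whose indices $n_j=[\mathbb Z^d:\Lambda_j]$ satisfy $2\le n_{j+1}/n_j\le\bar m$ for some $\bar m$. A dilation matrix $M$ defines the chain $\Lambda_j=M^j\mathbb Z^d$. The dual lattice
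$$
\Lambda_j^*=\{\omega\in\mathbb R^d:\ \omega\cdot\alpha\in2\pi\mathbb Z\ \text{ for all }\alpha\in\Lambda_j\}
$$
has covolume $(2\pi)^d/n_j$, and $\Gamma_j=\Lambda_j^*/\Lambda_0^*$ has $n_j$ elements.

We use two classical facts [4] about a lattice of covolume $V$ and a norm with closed unit ball $B$.

* **(M1)** If $\operatorname{vol}B\ge2^dV$, then $B$ contains a nonzero lattice point.
* **(M2)** The product of the successive minima is at most $2^dV/\operatorname{vol}B$. The lattice has a basis whose vectors have norm at most $d$ times the last minimum.

### 2.2. Subdivision and the V-cycle

A *mask* of level $j$ is a nonzero real sequence $s_j$ with finite support in $\Lambda_j$. The corresponding subdivision step maps a sequence $c$ supported in $\Lambda_{j+1}$ to $s_j*c$. A stationary scheme with dilation $M$ and mask $\mathrm p$ is the case $s_j(M^j\alpha)=\mathrm p(\alpha)$. We set
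$$
\phi_j=s_0*\cdots*s_{j-1},\qquad\phi_{j,\alpha}=\phi_j(\cdot-\alpha),\qquad\Sigma_j=\operatorname{supp}s_0+\cdots+\operatorname{supp}s_{j-1},
$$
where $\phi_0$ is the unit impulse and $\Sigma_0=\{0\}$.

The unknowns of level $j$ are indexed by $I_j=\{\alpha\in\Lambda_j:\alpha+\Sigma_j\subset\Omega\}$. The grid transfer operators and the Galerkin matrices are
$$
P_j=\bigl(s_j(\alpha-\beta)\bigr)_{\alpha\in I_j,\ \beta\in I_{j+1}},\qquad A_{j+1}=P_j^TA_jP_j .
$$
Since $I_{j+1}+\operatorname{supp}s_j\subset I_j$, the columns of $P_0\cdots P_{j-1}$ are the sequences $\phi_{j,\alpha}$, $\alpha\in I_j$.

Fix $\nu\in\mathbb N$, and let $\ell$ be the first level with $n_\ell>N$. On each level $j<\ell$, the V-cycle performs $\nu$ Gauss–Seidel sweeps before and $\nu$ sweeps after the coarse grid correction. On level $\ell$, it solves exactly. Empty levels are skipped. Our results hold for every ordering of the unknowns.

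A sweep on level $j$ acts on the error as the product of the $A$-orthogonal projections onto the orthogonal complements of $\phi_{j,\alpha}$, $\alpha\in I_j$. The error operator $E_\Omega$ of the V-cycle is the product of all sweeps and of the projection given by the exact solve [16]. We set
$$
\gamma=\sup_\Omega\|E_\Omega\|_A\le1 .
$$

**Definition 2.2.** The masks are *$L$-local* if, for every $j$, the set $\Sigma_j-\Sigma_j+Z$ contains at most $L$ points of $\Lambda_j$. A chain *admits an optimal V-cycle* for $f$ if there are $L$-local masks, for some $L$, with $\gamma<1$. For a family of symbols, it does so *uniformly* if $L$ and a bound $\gamma\le\gamma_0<1$ can be chosen for the whole family. The masks may depend on the symbol.

Locality bounds the sparsity pattern of $A_j$ by $L$ entries per row. It also implies that
$$
\#\Sigma_j\le Ln_j,\qquad\text{and each point lies in at most $L$ of the sets }\alpha+\Sigma_j,\ \alpha\in\Lambda_j. \tag{2.1}
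$$
Every stationary scheme with a diagonal dilation matrix is $L$-local for some $L$.

Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d,q,C_0,\bar m$ and $\nu$.

### 2.3. A scale of norms

Let $B(\mu)=\{F\le\mu\}$. By Definition 2.1,
$$
t^{1/(2q)}B(\mu)\subset B(t\mu)\subset t^{1/2}B(\mu),\qquad t\ge1. \tag{2.2}
$$
Hence, there is a unique $\mu_j>0$ such that
$$
\operatorname{vol}B(\mu_j)=1/n_j .
$$
We denote by $|\cdot|_j$ the norm with unit ball $B(\mu_j)$.

**Lemma 2.3.** *With $\theta=2^{-1/(qd)}$ and $C_1=\bar m^{q/d}$, we have*

*(i) $\min\{|\xi|_j^2,|\xi|_j^{2q}\}\le F(\xi)/\mu_j\le\max\{|\xi|_j^2,|\xi|_j^{2q}\}$,*

*(ii) $\mu_{j+1}\le2^{-2/d}\mu_j$ and $\theta^{-1}|\xi|_j\le|\xi|_{j+1}\le C_1|\xi|_j$,*

*(iii) $\mu_0\asymp1$ and $|\xi|_0\asymp|\xi|$.*

*Proof.* Part (i) follows from property 2 in Definition 2.1, since $F(\xi)=\mu_j$ for $|\xi|_j=1$. Taking volumes in (2.2) with $t=\mu_j/\mu_{j+1}$ gives $2^{2/d}\le t\le\bar m^{2q/d}$, and then (2.2) gives (ii). Part (iii) follows from properties 2 and 3. ∎

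## 3. A criterion for optimal coarsening

The points of $\Lambda_j^*$ are the frequencies that the grid $\Lambda_j$ cannot distinguish from zero. The criterion says that no such frequency, except zero, has energy much smaller than $\mu_j$.

**Definition 3.1.** The *aliasing constant* of a chain is
$$
\delta=\inf_{j\ge0}\ \min_{\omega\in\Lambda_j^*\setminus\{0\}}\frac{F(\omega)}{\mu_j}.
$$

**Theorem 3.2.** *A chain admits an optimal V-cycle for an admissible symbol if and only if $\delta>0$. More precisely, the following holds.*

*(i) All $L$-local masks satisfy $1-\gamma\lesssim L^{1/2+q/d}\sqrt\delta$.*

*(ii) If $\delta\ge\delta_0>0$, then there are $L$-local masks with $\gamma\le\gamma_0<1$ for which one V-cycle costs at most $CN$ operations. The numbers $L,\gamma_0,C$ depend only on $\delta_0,d,q,C_0,\bar m$ and $\nu$.*

We prove (i) in this section and (ii) in Section 4. The following estimate holds for arbitrary local masks.

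**Proposition 3.3.** *Let the masks be $L$-local, and set $\beta_j=\|\phi_j\|_A^2/\|\phi_j\|^2$. For every $J\geq1$ and $\omega\in\Lambda_J^*\setminus\Lambda_0^*$,*
$$
1-\gamma\le2\nu\sqrt{2Lf(\omega)}\ \sum_{j<J}\beta_j^{-1/2}.
$$

*Proof. Step 1 (a smooth error invisible on level $J$).* We construct a finitely supported $u$ such that
$$
\langle Au,\phi_{J,\alpha}\rangle=0\quad(\alpha\in\Lambda_J),\qquad\|Au\|^2<2f(\omega)\|u\|_A^2. \tag{3.1}
$$
All operators are real, so $u$ may be complex. Let $\psi=A\phi_J\ne0$ and
$$
[w]=\sum_{\omega'\in\Gamma_J}\bigl(\hat w\,\overline{\hat\psi}\bigr)(\cdot+\omega').
$$
The first condition in (3.1) is equivalent to $[u]=0$. The linear map $w\mapsto u$ given by $\hat u=[\psi]\hat w-[w]\hat\psi$ is bounded on $\ell_2$, preserves finite support, and always gives $[u]=0$.

Choose a neighborhood $U$ of $0$ whose translates by $\Lambda_J^*$ are disjoint and such that $f<2f(\omega)$ on $U\cup(U+\omega)$. Define the periodic function $\hat w_0$ by
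$$
\hat w_0(\xi)=\overline{\hat\psi(\xi+\omega)},\qquad\hat w_0(\xi+\omega)=-\overline{\hat\psi(\xi)},\qquad\xi\in U,
$$
and by zero on the rest of the torus. Then $[w_0]=0$. The image of $w_0$ therefore has Fourier transform $[\psi]\hat w_0\neq0$ and satisfies the strict inequality in (3.1). The image $u$ of a sufficiently close, finitely supported approximation of $w_0$ satisfies it too.

*Step 2 (one sweep).* Let $\Omega$ be a cube containing $\operatorname{supp}u$, so large that $\ell\ge J$. Let $G$ be a sweep on level $j<J$, and set $\rho_\alpha=\langle Au,\phi_{j,\alpha}\rangle$, $\alpha\in I_j$. Then $u-Gu=\sum_\alpha y_\alpha\phi_{j,\alpha}$, where the lower triangular part of $A_j$, diagonal included, maps $y$ to $\rho$. The diagonal entries of $A_j$ equal $t=\|\phi_j\|_A^2$. Thus,
$$
t|y|^2+y^*A_jy=2\operatorname{Re}y^*\rho\le t|y|^2+|\rho|^2/t .
$$
By (2.1), $|\rho|^2\le L\|\phi_j\|^2\|Au\|^2$. Hence,
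$$
\|u-Gu\|_A^2=y^*A_jy\le2Lf(\omega)\,\beta_j^{-1}\|u\|_A^2 .
$$

*Step 3 (the whole cycle).* The factors $G$ of $E_\Omega$ have norm at most one, so $\|u-E_\Omega u\|_A\le\sum_G\|u-Gu\|_A$. The factors of the levels $j\ge J$ fix $u$, because their basis functions are combinations of the $\phi_{J,\alpha}$. Each level $j<J$ contributes $2\nu$ factors, and the claim follows from Step 2. ∎

*Proof of Theorem 3.2 (i).* By (2.1), $|\hat\phi_j|^2\le Ln_j\|\phi_j\|^2$. Therefore, the set $L^{-1/d}B(\mu_j)$ carries at most half of $\int|\hat\phi_j|^2$. Outside this set, $F\ge L^{-2q/d}\mu_j$. Thus,
$$
\beta_j\gtrsim L^{-2q/d}\mu_j. \tag{3.2}
$$
Let $\omega\in\Lambda_J^*\setminus\{0\}$. If $\omega\in Q$, then Proposition 3.3, (3.2) and Lemma 2.3 (ii) give
$$
1-\gamma\lesssim L^{1/2+q/d}\sqrt{F(\omega)/\mu_J}.
$$
If $\omega\notin Q$, the same bound is trivial, since $F(\omega)\gtrsim1\gtrsim\mu_J$. We take the infimum over $J$ and $\omega$. ∎

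**Remark 3.4.** The sequence $u$ is fixed before the cube is chosen. For a large cube, the basis functions of the levels $j\le J$ that meet $\operatorname{supp}Au$ are far from the boundary. Hence, Proposition 3.3 and Theorem 3.2 (i) also hold for Galerkin cycles built from the truncated Toeplitz transfer operators of [5], provided that the number of levels tends to infinity with the cube.

## 4. Reduced B-spline subdivision schemes

In this section, we assume $\delta\ge\delta_0>0$ and allow all constants to depend on $\delta_0$. By Lemma 2.3 (i), there is $c_1>0$ such that
$$
|\omega|_j\ge c_1,\qquad\omega\in\Lambda_j^*\setminus\{0\},\quad j\ge0. \tag{4.1}
$$

### 4.1. Construction

**Lemma 4.1.** *Each $\Lambda_j$ has a basis $g_{j,1},\dots,g_{j,d}$ such that*
$$
\max_k|g_{j,k}\cdot\xi|\asymp|\xi|_j,\qquad\xi\in\mathbb R^d. \tag{4.2}
$$

*Proof.* By (4.1) and (M2), $\Lambda_j^*$ has a basis $\omega_1,\dots,\omega_d$ with $|\omega_k|_j\lesssim1$. Define $g_{j,k}$ by the identity $2\pi\xi=\sum_k(g_{j,k}\cdot\xi)\,\omega_k$. These vectors form a basis of $\Lambda_j$, and $|\xi|_j\lesssim\max_k|g_{j,k}\cdot\xi|$. Any $d$ vectors in $B(\mu_j)$ have determinant of modulus $\lesssim\operatorname{vol}B(\mu_j)=1/n_j$. Since $|\det(\omega_1,\dots,\omega_d)|=(2\pi)^d/n_j$, Cramer's rule gives $|g_{j,k}\cdot\xi|\lesssim|\xi|_j$. ∎

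Our building block is the normalized symbol of $m$-ary linear interpolation,
$$
\kappa_m(t)=\Bigl(\frac{\sin(mt/2)}{m\sin(t/2)}\Bigr)^2,\qquad\sum_{l=0}^{m-1}\kappa_m(t+2\pi l/m)=1 .
$$
Let $m_j\in[2,\bar m]$ be the least positive integer with $m_j\Lambda_j\subset\Lambda_{j+1}$, and set
$$
p_j(\xi)=\prod_{k=1}^d\kappa_{m_j}(g_{j,k}\cdot\xi),\qquad h_j=p_0\cdots p_{j-1},\qquad h_0=1 .
$$

**Definition 4.2.** Let $r\in\mathbb N$. The *reduced B-spline scheme* of order $2r$ is defined by the symbols $\hat s_j=(n_{j+1}/n_j)\,p_j^r$.

Up to a factor, $s_j$ is a tensor product B-spline mask in the basis of Lemma 4.1. Its support consists of the points $\sum_ka_kg_{j,k}$ with integers $|a_k|\le r(m_j-1)$, and $\hat\phi_j=n_jh_j^r$.

The function $p_j$ is $\Lambda_j^*$-periodic, and $\Lambda_{j+1}^*\subset m_j^{-1}\Lambda_j^*$. This gives the first of the inequalities
$$
\sum_{\omega\in\Lambda_{j+1}^*/\Lambda_j^*}p_j(\xi+\omega)\le1,\qquad\sum_{\omega\in\Gamma_j}h_j(\xi+\omega)\le1, \tag{4.3}
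$$
and the second follows by induction. By (4.2) and Lemma 2.3 (ii),
$$
1-p_j(\xi)\lesssim|\xi|_j^2,\qquad1-h_j(\xi)\le\sum_{i<j}(1-p_i(\xi))\lesssim|\xi|_j^2. \tag{4.4}
$$

### 4.2. Regularity and locality

The bases change from level to level, so the product $h_j$ need not telescope. Nevertheless, it decays at a uniform rate.

**Proposition 4.3.** *There is a constant $b\in\mathbb N$ such that $h_j(\xi)^b\,|\xi|_j\lesssim1$ for all $\xi\in Q$ and $j\ge0$.*

*Proof.* Let $\Delta_i=\min_{\omega\in\Lambda_i^*}|\xi-\omega|_i$. By (4.2),
$$
\Delta_i\asymp\max_k\operatorname{dist}(g_{i,k}\cdot\xi,\,2\pi\mathbb Z)\le\pi. \tag{4.5}
$$

*Step 1.* We show that, for a sufficiently large constant $a$,
$$
\Delta_i\,p_i(\xi)^a\le\theta\,\Delta_{i+1}. \tag{4.6}
$$
Choose $\omega\in\Lambda_{i+1}^*$ with $|\xi-\omega|_{i+1}=\Delta_{i+1}$. If $\omega\in\Lambda_i^*$, then $\Delta_i\le|\xi-\omega|_i\le\theta\Delta_{i+1}$, and (4.6) holds.

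Otherwise, (4.3)–(4.5) give
$$
p_i(\xi)\le1-p_i(\xi-\omega)\lesssim\Delta_{i+1}^2\lesssim\Delta_{i+1}.
$$
Moreover, every $\omega'\in\Lambda_i^*$ satisfies
$$
c_1\le|\omega-\omega'|_{i+1}\le2|\xi-\omega'|_{i+1}\le2C_1|\xi-\omega'|_i .
$$
Hence $\Delta_i\gtrsim1$. As $\kappa_m<1$ outside $2\pi\mathbb Z$, (4.5) implies $p_i(\xi)\le1-c_2$ with a constant $c_2>0$. Thus, $\Delta_ip_i(\xi)^a\lesssim(1-c_2)^{a-1}\Delta_{i+1}$, which gives (4.6) for large $a$.

*Step 2.* Iterating (4.6), we get $\Delta_ih_j(\xi)^a\lesssim\theta^{j-i}$ for $0\le i\le j$. We may assume $|\xi|_j>c_1/(2C_1)$. Let $i\le j$ be the first level with $|\xi|_i>c_1/(2C_1)$.

If $i\ge1$, then $|\xi|_i\le c_1/2$, so $\Delta_i=|\xi|_i\asymp1$ by (4.1). If $i=0$, then $\Delta_0\asymp|\xi|_0\asymp1$, because $\xi\in Q$. In both cases,
$$
h_j(\xi)^a\lesssim\theta^{j-i},\qquad|\xi|_j\lesssim C_1^{\,j-i}.
$$
Any $b$ with $\theta^{b/a}\le1/C_1$ has the required property. ∎

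From now on, we fix $r=2qb+1$.

**Lemma 4.4.** *There is a constant $R\in\mathbb N$ such that $\Sigma_j-\Sigma_j+Z$ lies in*
$$
R_j=\Bigl\{\sum_kt_kg_{j,k}:\ t_k\in[-R,R]\Bigr\}.
$$
*In particular, the masks are $L$-local with $L=(2R+1)^d$. Moreover, $\#I_j\le N/n_j$.*

*Proof.* Every $x\in\Sigma_j-\Sigma_j+Z$ satisfies $|x\cdot\xi|\lesssim|\xi|_0+\sum_{i<j}|\xi|_i\lesssim|\xi|_j$. Taking for $\xi$ the vectors of the basis dual to $g_{j,1},\dots,g_{j,d}$ bounds the coordinates of $x$.

The support of $s_i$ meets every coset of $\Lambda_{i+1}$ in $\Lambda_i$. Hence, $\Sigma_j$ contains a complete set of representatives of $\mathbb Z^d/\Lambda_j$. Its translates by the points of $I_j$ are disjoint subsets of $\Omega\cap\mathbb Z^d$, each with $n_j$ elements. ∎

**Lemma 4.5.** *We have $\|\phi_j\|_A^2\asymp\mu_jn_j$. If $i\le j$, and $c,c'\in\ell_2$ are supported in $\Lambda_i,\Lambda_j$, respectively, then*
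$$
|\langle A(\phi_j*c'),\phi_i*c\rangle|\lesssim2^{-(j-i)/d}\,\|\phi_i\|_A\|c\|\ \|\phi_j\|_A\|c'\|. \tag{4.7}
$$

*Proof.* Since $\hat c'$ is $\Lambda_j^*$-periodic, (4.3) gives $\int h_j|\hat c'|^2\le\|c'\|^2/n_j$. By Lemma 2.3 (i), Proposition 4.3 and the choice of $r$, we have $f^2h_j^{2r-1}\lesssim\mu_j^2$ on $Q$. Therefore,
$$
\|\phi_j*c'\|^2\le n_j\|c'\|^2,\qquad\|A(\phi_j*c')\|^2\lesssim\mu_j^2n_j\|c'\|^2. \tag{4.8}
$$
In particular, $\|\phi_j\|_A^2\lesssim\mu_jn_j$. Since $\sum_x\phi_j(x)=n_j$, (2.1) gives $\|\phi_j\|^2\ge n_j/L$, and (3.2) gives the reverse bound. By (4.8), the left side of (4.7) is
$$
\lesssim\mu_j\sqrt{n_in_j}\,\|c\|\|c'\|\asymp\sqrt{\mu_j/\mu_i}\ \|\phi_i\|_A\|c\|\ \|\phi_j\|_A\|c'\| ,
$$
and Lemma 2.3 (ii) completes the proof. ∎

### 4.3. Approximation property

**Proposition 4.6.** *Every $u$ supported in $\Omega$ can be written as $u=\sum_{j<\ell}\phi_j*v_j$, with $v_j$ supported in $I_j$ and*
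$$
\sum_{j<\ell}\|\phi_j\|_A^2\,\|v_j\|^2\lesssim\|u\|_A^2 .
$$

*Proof.* Set $e_j=\int\min\{1,|\xi|_j\}^{4q}\,|\hat u|^2$. By Lemma 2.3, $e_{j+1}\lesssim e_j$ and
$$
\sum_j\mu_je_j\le\int\sum_j\mu_j\min\{1,F/\mu_j\}^2\,|\hat u|^2\lesssim\int F|\hat u|^2\lesssim\|u\|_A^2. \tag{4.9}
$$

*Step 1 (coarse data).* Let $T$ be the Taylor polynomial of degree $q-1$ of $t\mapsto t^{-r-1}$ at $t=1$. Then
$$
|T(h)-p^{r+1}T(ph)|\lesssim(1-ph)^q,\qquad p,h\in[0,1]. \tag{4.10}
$$
Indeed, this is trivial for $ph\le1/2$. Otherwise, both terms equal $h^{-r-1}+O((1-ph)^q)$.

Let $\tilde\phi_j$ be the sequence with Fourier transform $h_jT(h_j)$. It is supported in $\Sigma_j$, since $q\le r$. Let $c_j$ be the restriction of $\tilde\phi_j*u$ to $\Lambda_j$, extended by zero. Then $c_0=u$ and
$$
n_j\,\hat c_j(\xi)=\sum_{\omega\in\Gamma_j}\bigl(h_jT(h_j)\,\hat u\bigr)(\xi+\omega).
$$
By the Cauchy–Schwarz inequality and (4.3),
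$$
n_j\|c_j\|^2\lesssim\|u\|^2. \tag{4.11}
$$

*Step 2 (consecutive levels).* The function $n_j(\hat c_j-\hat s_j\hat c_{j+1})(\xi)$ is a combination of the values $\hat u(\xi+\omega)$, $\omega\in\Gamma_{j+1}$. Write $h=h_j(\xi+\omega)$ and $p=p_j(\xi+\omega)$. The coefficient of $\hat u(\xi+\omega)$ is
$$
h\bigl(T(h)-p^{r+1}T(ph)\bigr)\quad\text{if }\omega\in\Gamma_j,\qquad-p_j(\xi)^r\,ph\,T(ph)\quad\text{otherwise}.
$$
In the second case, $p_j(\xi)\le1-p\le1-ph$ by (4.3). Together with (4.10), this shows that every coefficient is $O\bigl(h(1-ph)^q\bigr)$. The sum of the values $h$ over $\Gamma_{j+1}$ is at most $\bar m$. Thus, the Cauchy–Schwarz inequality and (4.4) give
$$
n_j\|c_j-s_j*c_{j+1}\|^2\lesssim\int(1-h_{j+1})^{2q}|\hat u|^2\lesssim e_j. \tag{4.12}
$$

*Step 3 (the boundary).* Let $\bar c_j$ be the restriction of $c_j$ to $I_j$. Suppose that $\alpha\in\Lambda_j\setminus I_j$, and that $x\in\Omega\cap\mathbb Z^d$ contributes to $c_j(\alpha)$. Then $\alpha-x\in\Sigma_j=-\Sigma_j$, so $x+R_j$ contains $\alpha+\Sigma_j$ and is not contained in $\Omega$.

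By convexity, $x+g\notin\Omega$ for some vertex $g\in\mathbb Z^d$ of $R_j$. Again by convexity, $x+kg\notin\Omega$ for all $k\in\mathbb N$. Hence, $u(x)=(\nabla_g^{2q}u)(x)$, where $\nabla_gu=u-u(\cdot+g)$. We apply (4.11) to the restriction of $u$ to all such points $x$. Since $|g\cdot\xi|\lesssim|\xi|_j$ for each of the $2^d$ vertices,
$$
n_j\|c_j-\bar c_j\|^2\lesssim\sum_g\|\nabla_g^{2q}u\|^2\lesssim e_j. \tag{4.13}
$$

*Step 4 (the splitting).* The sequence $v_j=\bar c_j-s_j*\bar c_{j+1}$ is supported in $I_j$. We have $\bar c_0=u$, and $\bar c_\ell=0$ because $I_\ell$ is empty by Lemma 4.4. Thus, $\sum_{j<\ell}\phi_j*v_j$ telescopes to $u$. By (4.12), (4.13) and $|\hat s_j|\le\bar m$, we get $n_j\|v_j\|^2\lesssim e_j$. The claim follows from Lemma 4.5 and (4.9). ∎

### 4.4. Optimality of the V-cycle

*Proof of Theorem 3.2 (ii).* The masks are local by Lemma 4.4 and have a bounded number of entries. Since $\sum_j\#I_j\le2N$, one cycle costs $O(N)$ operations.

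It remains to apply the standard subspace correction argument. Let $\psi_1,\dots,\psi_K$ be the functions $\phi_{j,\alpha}/\|\phi_j\|_A$, listed with repetitions in the order in which pre-smoothing visits them. Let $H$ be the lower triangular part, diagonal included, of the matrix $(\langle A\psi_l,\psi_k\rangle)_{k,l}$. We partition $H$ according to the sweeps. The diagonal blocks have norm at most $L$, by locality. The other blocks are bounded by (4.7). Therefore, $\|H\|\lesssim1$.

Starting from a real error $u_0=u$, pre-smoothing produces $u_k=u_{k-1}-y_k\psi_k$ with $y_k=\langle Au_{k-1},\psi_k\rangle$. Hence,
$$
\|u_K\|_A^2=\|u\|_A^2-|y|^2,\qquad\langle Au,\psi_k\rangle=(Hy)_k .
$$
By Proposition 4.6, $u=\sum_kz_k\psi_k$ with $|z|\lesssim\|u\|_A$. Thus, $\|u\|_A^2=z^THy\lesssim\|u\|_A|y|$. It follows that $\|u_K\|_A\le\gamma_0\|u\|_A$ with a constant $\gamma_0<1$. The remaining factors of $E_\Omega$ have norm at most one. ∎

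## 5. Rotated anisotropic diffusion and examples

In this section, we apply Theorem 3.2 to $-\nabla\cdot(D\nabla u)$ with zero Dirichlet data and
$$
D=D_0+\varepsilon I,\qquad0\le\varepsilon\le1 .
$$
The constant symmetric matrix $D_0$ is positive semidefinite, has rank $k\in\{1,\dots,d-1\}$ and has positive diagonal entries. We denote its kernel by $\mathcal N$. Constants may now depend on $D_0$, but not on $\varepsilon$.

Standard central differences give the symbol
$$
f(\xi)=\sum_iD_{ii}(2-2\cos\xi_i)+\sum_{i\ne l}D_{il}\sin\xi_i\sin\xi_l=\zeta^TD\zeta+4\sum_iD_{ii}\sin^4(\xi_i/2), \tag{5.1}
$$
where $\zeta_i=\sin\xi_i$. Since $|\zeta-\xi|\lesssim|\xi|^2$ on $Q$, this symbol is admissible, uniformly in $\varepsilon$, with $q=2$ and
$$
F(\xi)=\operatorname{dist}(\xi,\mathcal N)^2+\varepsilon|\xi|^2+|\xi|^4 .
$$
Set $w_j=\min\{\mu_j^{1/4},(\mu_j/\varepsilon)^{1/2}\}$, with $w_j=\mu_j^{1/4}$ for $\varepsilon=0$. Then $w_j\gtrsim\mu_j^{1/2}$. Comparing unit balls and their volumes, we get
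$$
|\xi|_j\asymp\max\Bigl\{\frac{\operatorname{dist}(\xi,\mathcal N)}{\mu_j^{1/2}},\ \frac{|\xi|}{w_j}\Bigr\},\qquad\mu_j^{k/2}\,w_j^{d-k}\asymp\frac1{n_j}. \tag{5.2}
$$
Since $\mu_j$ increases with $\varepsilon$ and $F(\omega)$ is continuous in $\varepsilon$, the aliasing constant of a fixed chain satisfies
$$
\limsup_{\varepsilon\to0}\delta(\varepsilon)\le\delta(0). \tag{5.3}
$$

### 5.1. Standard coarsening

The subspace $\mathcal N$ is *badly approximable* if
$$
\inf_{y\in\mathbb Z^d\setminus\{0\}}\operatorname{dist}(y,\mathcal N)^k\,|y|^{d-k}>0 .
$$

**Theorem 5.1.** *For the symbol (5.1) and the chain $\Lambda_j=2^j\mathbb Z^d$, the following are equivalent.*

*(i) The chain admits an optimal V-cycle uniformly in $\varepsilon\in(0,1]$.*

*(ii) The chain admits an optimal V-cycle for $\varepsilon=0$.*

*(iii) The kernel $\mathcal N$ is badly approximable.*

*Proof.* The points of $\Lambda_j^*$ are $\omega=2\pi2^{-j}y$, $y\in\mathbb Z^d$. With $t_j=(w_j/\mu_j^{1/2})^{1/d}$, (5.2) becomes
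$$
|\omega|_j\asymp\max\bigl\{t_j^{d-k}\operatorname{dist}(y,\mathcal N),\ t_j^{-k}|y|\bigr\}. \tag{5.4}
$$
Hence, $|\omega|_j^d\gtrsim\operatorname{dist}(y,\mathcal N)^k|y|^{d-k}$. By Lemma 2.3 (i) and Theorem 3.2, (iii) implies (i). By Theorem 3.2 and (5.3), (i) implies (ii).

Assume (ii), so that (5.4) is bounded below for $\varepsilon=0$ and $y\ne0$. In this case, $t_j\asymp2^{j/(d+k)}$ by (5.2). Letting $j\to\infty$ shows that $\mathcal N$ contains no nonzero integer point. Given $y\neq0$, we can therefore choose $j$ with $t_j^d\asymp|y|/\operatorname{dist}(y,\mathcal N)$. Then $|\omega|_j^d\asymp\operatorname{dist}(y,\mathcal N)^k|y|^{d-k}$, and (iii) follows. ∎

**Example 5.2.** Let $d=2$ and $D_0=vv^T$, $v=(\tau,1)^T$, $\tau\ne0$. Condition (iii) says that $\tau$ is a badly approximable number, that is, an irrational number with bounded partial quotients. It fails for $\tan45^\circ=1$ and for almost every $\tau$. It holds for all quadratic irrationals, such as $\tan22.5^\circ=\sqrt2-1$ and $\tan30^\circ=1/\sqrt3$.

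For badly approximable $\tau$ and $\varepsilon=0$, a basis satisfying (4.2) is $2^j(a_i,b_i)$, $2^j(a_{i+1},b_{i+1})$. Here $a_i/b_i$ are the convergents of $\tau$, and $b_i\le2^{j/3}<b_{i+1}$. Thus, the grids are the usual ones, while the masks follow the continued fraction of the slope.

### 5.2. Bivariate dilation matrices

Let $d=2$, $\varepsilon=0$ and $D_0$ be as in Example 5.2. For an integer matrix $M$ with eigenvalues $1<|\lambda_1|\le|\lambda_2|$, we denote by $\mathcal T(M)$ the set of slopes $\tau\ne0$ for which the chain $M^j\mathbb Z^2$ admits an optimal V-cycle.

**Theorem 5.3.**

*(i) If $\lambda_1,\lambda_2$ are integers and $|\lambda_2|>\lambda_1^2$, then $\mathcal T(M)$ is empty.*

*(ii) If $\lambda_1,\lambda_2$ are integers and $|\lambda_2|=\lambda_1^2$, then $\mathcal T(M)$ consists of all $\tau\ne0$ such that $(\tau,1)^T$ is not an eigenvector for $\lambda_1$.*

*(iii) In all other cases, $\mathcal T(M)$ has Lebesgue measure zero and Hausdorff dimension one.*

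Together with Example 5.2, this gives the table in Section 1.

*Proof. Step 1 (the criterion).* In the plane, $\Lambda_j^*=\{2\pi n_j^{-1}(x_2,-x_1):x\in\Lambda_j\}$. By (5.2), $\mu_j\asymp n_j^{-4/3}$, and the point $\omega$ corresponding to $x$ satisfies
$$
|\omega|_j\asymp\max\bigl\{n_j^{-1/3}|x_1-\tau x_2|,\ n_j^{-2/3}|x_2|\bigr\}.
$$
For $0<c<1/4$, let $X_c$ be the closed set of those $\tau$ for which
$$
|x_1-\tau x_2|<c\,n_j^{1/3},\qquad|x_2|<c\,n_j^{2/3} \tag{5.5}
$$
has no solution with $j\ge0$ and $x\in\Lambda_j\setminus\{0\}$. The sets $X_c$ increase as $c$ decreases. By Theorem 3.2, $\mathcal T(M)=\bigcup_cX_c\setminus\{0\}$.

*Step 2 (short vectors).* Let $x=M^jy$ with $y\in\mathbb Z^2\setminus\{0\}$. Constants may now depend on $M$. If the eigenvalues are not integers, $M$ has no rational eigenvector. Then $|\det(x,Mx)|=n_j|\det(y,My)|\ge n_j$, so that $|x|\gtrsim n_j^{1/2}$.

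If the eigenvalues are integers, let $e$ be a primitive integer eigenvector for $\lambda_1$. Then $\det(e,x)=\lambda_2^j\det(e,y)$. Hence,
$$
x\in\lambda_1^j\,\mathbb Ze\qquad\text{or}\qquad|x|\gtrsim|\lambda_2|^j\ge n_j^{1/2}. \tag{5.6}
$$

*Step 3 (cases (i) and (ii)).* In case (i), $|\lambda_1|^j=o(n_j^{1/3})$. For all $c$ and $\tau$, the vector $\lambda_1^je$ thus solves (5.5) for large $j$.

In case (ii), $n_j^{1/3}=|\lambda_1|^j$, and every solution of (5.5) satisfies $|x|\lesssim c|\lambda_2|^j$. For small $c$, it is a multiple of $\lambda_1^je$ by (5.6), which forces $|e_1-\tau e_2|<c$. Thus, $\tau\in X_c$ for small $c$ if $e_1\ne\tau e_2$. If $e_1=\tau e_2$, then $\lambda_1^je$ solves (5.5) for large $j$.

*Step 4 (case (iii), measure).* By Step 2, the length of a shortest nonzero vector of $\Lambda_j$, divided by $n_j^{1/3}$, tends to infinity. Let $\tau\in X_c$. By (M1), each $\Lambda_j$ contains $x\ne0$ with
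$$
|x_1-\tau x_2|\le(2/c)\,n_j^{1/3},\qquad|x_2|\le(c/2)\,n_j^{2/3}.
$$
Consequently, $x_2\neq0$ for large $j$, and $\rho_j=n_j^{1/3}/|x_2|\to0$. The open interval with center $x_1/x_2$ and radius $c\rho_j$ misses $X_c$, and its center lies within $2\rho_j/c$ of $\tau$. Hence, no point of $X_c$ is a density point, and $X_c$ is a null set.

*Step 5 (case (iii), excluded intervals).* Fix a compact interval $Y_0$ of positive length that avoids $0$ and, if $e$ is defined, the zero of $e_1-\tau e_2$. Constants may depend on $Y_0$, but not on $c$. For small $c$, no solution of (5.5) with $\tau\in Y_0$ is a multiple of $\lambda_1^je$, because $|\lambda_1|^j\ge n_j^{1/3}$. By Step 2, all such solutions satisfy $|x_2|\ge c_0n_j^{1/2}$ with a constant $c_0>0$.

We put a solution in the class $(j,i)$, $i\ge0$, if $2^{-i-1}\le|x_2|\,n_j^{-2/3}<2^{-i}$, and we set $\sigma_{j,i}=4^in_j^{-1/3}$. Then:

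* a solution in this class excludes only slopes in the interval $W$ with center $x_1/x_2$ and length $4c\,2^{-i}\sigma_{j,i}$;
* distinct centers in one class are at least $n_j/|x_2x_2'|\ge\sigma_{j,i}$ apart;
* a nonempty class has $\sigma_{j,i}\le c_0^{-2}$.

We keep one interval $W$ for each class and center. Fix an even integer $K\ge144$, and give $W$ the *generation* $g\ge0$ for which $K^{-g-1}<c_0^2\sigma_{j,i}\le K^{-g}$. For given $g$ and $i$, there are $O(\log K)$ values of $j$. An interval $Y$ of length $K^{-g}|Y_0|$ meets $O(K)$ intervals $W$ of each such class, and these satisfy $|W|/|Y|\lesssim c\,2^{-i}$. Summing over $i$, we can therefore fix $c=c(K)$ so small that, for all $g$ and all such $Y$,
$$
\sum_{W\text{ of generation }g,\ W\cap Y\ne\emptyset}(|W|/|Y|)^{1/2}\le\tfrac12K^{-1/2}. \tag{5.7}
$$

*Step 6 (case (iii), dimension).* We divide $Y_0$ repeatedly into $K$ equal closed parts. For a part $Y$ of depth $g$, let $\Phi(Y)$ be the sum in (5.7) taken over all generations up to $g$. We call $Y$ *good* if $\Phi(Y)\le K^{-1/2}$. By (5.7), $Y_0$ is good.

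If $Y$ is good, every $W$ counted in $\Phi(Y)$ has length at most $|Y|/K$ and meets at most three parts of $Y$. These intervals contribute at most $3K^{1/2}\Phi(Y)\le3$ in total to the values of $\Phi$ on the $K$ parts. At least $K/2$ parts thus receive at most $6/K\le\frac12K^{-1/2}$, and these are good by (5.7).

Keeping $K/2$ good parts at each step, we obtain a Cantor set of Hausdorff dimension $\log(K/2)/\log K$. It meets no interval $W$, since $\Phi$ is unbounded on the parts shrinking to a point of $W$. Hence, it lies in $X_c$. Letting $K\to\infty$ completes the proof. ∎

### 5.3. Stationary schemes and positive $\varepsilon$

For the dilations (1.1), the dependence of the masks on the level cannot be avoided. The next result applies, in particular, to all interpolatory and approximating schemes of [5].

**Proposition 5.4.** *In the setting of subsection 5.2, let $\tau\ne0$ and $M=\mathrm{diag}(2,m)$, $m\ge2$. Every stationary scheme with dilation $M$ gives $\gamma=1$.*

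*Proof.* For fixed $\xi_2$, $\hat\phi_j$ is a trigonometric polynomial in $\xi_1$ with at most $t\asymp2^j$ terms. Its squared modulus is at most $t$ times its mean square. Therefore, the strip $|\tau\xi_1+\xi_2|\le|\tau|/t$ carries at most the fraction $1/\pi$ of $\int|\hat\phi_j|^2$, and $\beta_j\gtrsim4^{-j}$.

By (M1), there is $\omega\in\Lambda_J^*\setminus\{0\}$ with $F(\omega)\lesssim\mu_J\asymp(2m)^{-4J/3}$. It lies in $Q$ for large $J$. Proposition 3.3 gives $1-\gamma\lesssim2^J(2m)^{-2J/3}$, with a constant depending on the mask. The right side tends to zero. ∎

**Remark 5.5.** By (5.3), a chain that fails for $\varepsilon=0$ cannot work uniformly as $\varepsilon\to0$. The positive result for $m=4$ extends to $\varepsilon>0$ if, as in the experiments of [5], one switches to standard coarsening after $j_0$ steps.

Indeed, choose $j_0\ge0$ with $2^{j_0}\le\varepsilon^{-1/2}<2^{j_0+1}$, and let $\Lambda_j=2^j\mathbb Z\times2^{j+\min\{j,j_0\}}\mathbb Z$. Then (5.2) gives $w_j\asymp2^{-j}$ and $\mu_j^{1/2}\asymp2^{-j-\min\{j,j_0\}}$. The point $\omega$ corresponding to $x\in\Lambda_j\setminus\{0\}$ satisfies
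$$
|\omega|_j\asymp\max\bigl\{2^{-j}|x_1-\tau x_2|,\ 2^{-j-\min\{j,j_0\}}|x|\bigr\}\ge1 .
$$
For each fixed $\tau\neq0$, Theorem 3.2 (ii) thus applies with constants independent of $\varepsilon\in(0,1]$.

## 6. Conclusions

For admissible symbols, we have characterized the chains of lattices on which local subdivision masks can give an optimal Galerkin V-cycle with Gauss–Seidel smoothing. Whenever any such masks exist, tensor product B-spline masks in reduced bases suffice. For the nine-point discretization of diffusion along a slope $\tau\neq0$, $m=4$ is the only value $m\ge2$ in (1.1) that works for a set of slopes of positive measure.

Several questions remain open. Our B-spline order depends on the aliasing constant, and we have neither minimized it nor tested the schemes numerically. The lower bound does not cover W-cycles, block smoothers, or the rediscretized coarse matrices used in the experiments of [5].

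Finally, we do not know whether $\mathrm{diag}(2,3)$ admits an optimal V-cycle for the angle $45^\circ$. By (5.5), it does if and only if there is $c>0$ such that
$$
\operatorname{dist}\bigl(b\,(3/2)^j,\mathbb Z\bigr)\ge c\,(3/4)^{j/3}\qquad\text{for all integers }j\ge0\text{ and }1\le b<c\,(4/3)^{j/3}.
$$
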